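\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\FS}{\hat{\mathtt{F}}}
\newcommand{\GS}{\hat{\mathtt{G}}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\R}{\mathbin{\mathtt{R}}}
\newcommand{\WS}{\mathbin{\hat{\mathtt{W}}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eow}{\mathsf{end}}
\newcommand{\lehom}{\leq_{\mathrm{hom}}}
\renewcommand{\phi}{\varphi}

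\title{Characterizing LTL Formulas by Transfinite Examples:\\
Beyond the Monotone Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which classes of Linear Temporal Logic (LTL) formulas, over a finite
set of propositions, admit unique characterizations by finitely many labeled
words of countable ordinal length. Ten Cate, Fisman, Ohayon and Sestic proved
that the monotone fragment built from eventualities, conjunction and
disjunction does. We extend this to every level of a hierarchy that exhausts
LTL: level $k$ consists of the formulas in negation normal form in which
eventualities are unrestricted and the other temporal operators are nested at
most $k$ deep. For at least four propositions, we show that no further standard
temporal operator can be left unrestricted, and we classify all fragments over
the nine connectives considered by these authors. For the monotone fragment, we
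lower their doubly exponential bound on the number of examples to a singly
exponential one, whose exponent is optimal up to a constant factor when there
are at least two propositions. Finally, over finite words, each level of the
hierarchy admits finite characterizations by schematic examples, whereas full
LTL does not, as they conjectured.
\end{abstract}

\section{Introduction}

A specification in Linear Temporal Logic (LTL) is often easier to judge from
the traces it accepts and rejects than from its text. Ideally, finitely many
labeled traces leave only one candidate in a given class of formulas, up to
equivalence. Such a sample is called a \emph{unique characterization}, or a
\emph{teaching set}~\cite{GK}.

Finite traces seldom suffice for this purpose~\cite{Fortin,CFOS}. Ten Cate,
Fisman, Ohayon and Sestic~\cite{CFOS} discovered that transfinite traces do
better. Their main theorem provides finite characterizations for the monotone
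fragment $\LTL_{\FS,\land,\lor,\top,\bot}$, where $\FS$ means ``at some later
position''. This fragment cannot say that something never happens, happens at
the next step, or lasts until something else happens. They also show that the
theorem fails once negation or the next operator $\X$ is added without
restriction. We therefore ask: \emph{how much of LTL can be admitted before
finite samples stop singling out formulas?}

It turns out that every future operator can be admitted, as long as the nesting
of operators other than eventualities is bounded. We call the depth of this
nesting, measured in negation normal form, the \emph{rank} of a formula.

\begin{example}
The response property $\G(\neg p\lor\F q)$ has rank $1$. So do $\F\G\neg p$,
$\F(p\land\X q)$ and $p\U\F(q\land\F\neg q)$, and so does everything built from
these with $\F,\FS,\land,\lor$. Our main theorem gives one finite sample that
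separates the response property from all inequivalent formulas of rank at most
$1$, and likewise for any other bound on the rank. Some bound is needed. The
formula $\X^n\neg\X\top$ says that the word has length exactly $n+1$, and no
finite sample separates $\bot$ from all these formulas.
\end{example}

Our contributions are the following. The set of propositions is always finite.
\begin{enumerate}
\item For every $k$, the formulas of rank at most $k$ admit finite
characterizations by finitely presentable ordinal words
(Theorem~\ref{thm:main}). The fragment of~\cite{CFOS} lies in rank $0$, and every
LTL formula has finite rank. With at least four propositions, no further
standard temporal operator can be exempted from the count
(Theorem~\ref{thm:optimal}).
\item For at least four propositions, we determine all sets
$O\subseteq\{\U,\F,\FS,\X,\land,\lor,\neg,\top,\bot\}$ for which $\LTL_O$ admits
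finite characterizations over ordinal words. Among those containing a temporal
operator, five are maximal (Theorem~\ref{thm:classification}). We also settle
the basic fragments containing both $\F$ and $\G$, a direction left open
in~\cite{CFOS} (Proposition~\ref{prop:FG}).
\item In the monotone fragment, formulas of size at most $m$ over $h\geq2$
propositions need $2^{\Theta(m\min(h,m))}$ examples in the worst case
(Theorem~\ref{thm:size}). The previous upper bound was doubly exponential in $m$.
\item Over finite words, the formulas of rank at most $k$ admit finite
characterizations by schematic examples, but full LTL does not
(Theorem~\ref{thm:schematic}). The latter was conjectured in~\cite{CFOS}.
\end{enumerate}
All proofs omitted from the main text are in the appendices.

\paragraph*{Related work}
The closest work is~\cite{CFOS}, whose framework we adopt. That paper classifies
the operator fragments over finite words and treats individual fragments over
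longer words. It builds on Fortin et al.~\cite{Fortin}, who studied unique
characterizations of temporal queries over finite data. From the latter we take
the idea of bounding the nesting in competing formulas by one positive example.
Ryzhikov, Wolter and Zakharyaschev~\cite{RWZ} study the complexity of deciding
whether a given finite sample has a unique fitting path query.

Our proof follows the strategy of~\cite{CD,CFOS}: find a preorder that preserves
truth, then take minimal positive and maximal negative examples. The
homomorphisms used in~\cite{CFOS} preserve none of $\X$, $\G$ and $\U$, so we
need a different preorder and a different construction of extremal examples.
The shape of our maximal examples is modeled on the ideals of the subword order;
see~\cite{Ideals}.

Hierarchies defined by the nesting of selected operators have been studied for
their expressive power~\cite{EW,KS}. Rank differs from until depth~\cite{EW} in
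that it also counts $\X$ and $\G$. Recording what occurs cofinally below a limit
is the idea behind B\"uchi's automata on ordinals~\cite{BS}. Pumping arguments
for LTL over ordinals were used by Demri and Rabinovich~\cite{DR} to decide
satisfiability.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Transfinite words}
Let $\AP$ be a finite nonempty set of propositions. A \emph{letter} is a subset
of $\AP$. A \emph{word} $w$ is a sequence of letters indexed by a nonzero
countable ordinal $|w|$. The empty word $\varepsilon$ is allowed only where we
say so. The ordinals $i<|w|$ are the \emph{positions} of $w$, and the ordinals
$i\leq|w|$ are its \emph{points}. We write $w[i..]$ for the suffix starting at
the point $i$, which is empty if $i=|w|$. A word is \emph{finitely presentable}
if it is obtained from letters by finitely many concatenations and
$\omega$-powers.

\paragraph*{Linear Temporal Logic}
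Formulas are built from propositions, $\top,\bot,\neg,\land,\lor$ and temporal
operators. At a position $i$ of a word,
\begin{itemize}
\item $p$ holds if it belongs to the letter at $i$;
\item $\X\phi$ holds if $i+1$ is a position and $\phi$ holds there;
\item $\F\phi$ (resp.\ $\FS\phi$) holds if $\phi$ holds at some position
$j\geq i$ (resp.\ $j>i$);
\item $\phi\U\psi$ holds if $\psi$ holds at some position $j\geq i$ and $\phi$
holds throughout $[i,j)$.
\end{itemize}
The dual operators are $\N=\neg\X\neg$, $\G=\neg\F\neg$, $\GS=\neg\FS\neg$ and
$\phi\R\psi=\neg(\neg\phi\U\neg\psi)$. We call
$\mathcal T=\{\X,\N,\F,\G,\FS,\GS,\U,\R\}$ the set of \emph{standard} temporal
operators. We write $w\models\phi$ if $\phi$ holds at position $0$, and
$\phi\equiv\psi$ if $\phi$ and $\psi$ hold in the same words.

In proofs we also use the strict weak until $\WS$. The formula $\phi\WS\psi$ is
\emph{false} at $i$ iff there is a position $j>i$ such that $\phi$ is false at
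$j$ and $\psi$ is false throughout $(i,j]$. The \emph{depth} of a formula is the
largest number of operators from $\mathcal T\cup\{\WS\}$ on a branch of its
syntax tree. There are finitely many formulas of each depth up to equivalence.

For a set $O$ of connectives, $\LTL_O[\AP]$ consists of the formulas built from
$\AP$ using only $O$. A formula is in \emph{negation normal form} (NNF) if it is
built from literals, $\top$ and $\bot$ using $\land,\lor$ and $\mathcal T$. Every
formula has an equivalent in NNF.

\begin{definition}[Rank]
For $T\subseteq\mathcal T$ and $k\geq0$, let $\LTL^{T,k}[\AP]$ be the set of NNF
formulas having, on each branch, at most $k$ temporal operators outside $T$. Put
$\E_k[\AP]=\LTL^{\{\F,\FS\},k}[\AP]$. The \emph{rank} of an NNF formula is the
least $k$ for which it belongs to $\E_k[\AP]$.
\end{definition}

The \emph{monotone fragment} is $\M[\AP]=\LTL_{\F,\FS,\land,\lor,\top,\bot}[\AP]$.
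It is contained in $\E_0[\AP]$. As $\F\phi\equiv\phi\lor\FS\phi$, omitting $\F$
does not change its expressive power.

\section{Unique characterizations}\label{sec:char}

A \emph{sample} is a set of words labeled $+$ or $-$. A formula \emph{fits} the
sample if it is true in the positive words and false in the negative ones. A
sample \emph{uniquely characterizes} $\phi$ relative to a class $\mathcal C$ if
$\phi$ fits it and every fitting formula of $\mathcal C$ is equivalent to $\phi$.
The class \emph{admits finite characterizations} if each of its members is
uniquely characterized, relative to the class, by a finite sample. This property
passes to less expressive classes, to smaller sets of propositions, and (by
swapping labels) to the class of negated formulas.

We say that a sequence $(\psi_n)$ \emph{approaches} $\phi$ if no $\psi_n$ is
equivalent to $\phi$, but each word separates $\phi$ from $\psi_n$ for only
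finitely many $n$. A class that expresses $\phi$ and all the $\psi_n$ then does
not admit finite characterizations.

Write $u\lehom w$ if some strictly increasing map $f$ from the positions of $u$
to those of $w$ satisfies $f(0)=0$ and $u[i]\subseteq w[f(i)]$ for all $i$. We
use three known results.

\begin{theorem}[{\cite[Theorems 5.2 and 6.3, Lemma 6.7]{CFOS}}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] $\LTL_{\X,\land,\lor,\top,\bot}[\AP]$ admits finite characterizations
by finitely presentable words.
\item[(b)] None of $\LTL_{\X,\land,\neg}[\{p\}]$, $\LTL_{\F,\land,\neg}[\{p\}]$
and $\LTL_{\FS,\land,\neg}[\{p\}]$ admits finite characterizations.
\item[(c)] The models of a formula of $\M[\AP]$ form the $\lehom$-upward closure
of a finite set of finite words.
\end{enumerate}
\end{theorem}

\section{Results for formulas of bounded rank}\label{sec:rank}

The following is our main theorem.

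\begin{theorem}\label{thm:main}
For every finite $\AP$ and every $k\geq0$, the class $\E_k[\AP]$ admits finite
characterizations by finitely presentable words. More strongly, there is a
finite set $D_k$ of finitely presentable words such that, whenever a formula of
depth at most $k$ and a formula of rank at most $k$ agree on $D_k$, they are
equivalent.
\end{theorem}

The second statement implies the first: for $\phi\in\E_k[\AP]$ of depth $d$,
label $D_{\max(k,d)}$ according to $\phi$. The same choice gives the following
criterion.

\begin{corollary}\label{cor:criterion}
Let $\phi$ fit a finite sample $E$, and let $k\geq0$. Suppose that every formula
of $\mathcal C$ fitting $E$ is equivalent to one of rank at most $k$. Then adding
finitely many finitely presentable examples to $E$ yields a unique
characterization of $\phi$ relative to $\mathcal C$.
\end{corollary}

For the monotone fragment, examples shorter than $\omega^2$
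suffice~\cite[Theorem 6.1]{CFOS}. From rank $1$ on, longer examples are
unavoidable.

\begin{example}
Let $\phi=\F\X p$ and $\psi_n=\phi\lor\mu_n$, where $\mu_0=\top$ and
$\mu_{n+1}=\FS(p\land\mu_n)$. Both have rank $1$. A word separating them has $p$
at no successor position, and hence has $p$ at $n$ or more limit positions. A
word shorter than $\omega^2$ therefore separates them for only finitely many $n$.
The word $(\{p\}\emptyset^\omega)^\omega$, of length $\omega^2$, separates them
for all $n$.
\end{example}

Up to duality, eventualities are the only standard operators that can go
uncounted.

\begin{theorem}\label{thm:optimal}
Let $|\AP|\geq4$ and $T\subseteq\mathcal T$. If $T\subseteq\{\F,\FS\}$ or
$T\subseteq\{\G,\GS\}$, then $\LTL^{T,k}[\AP]$ admits finite characterizations
for every $k$. Otherwise it admits them for no $k\geq1$.
\end{theorem}

This is proved in Appendix~\ref{app:fragments}. We now explain the proof of
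Theorem~\ref{thm:main}. We color each point of a word with a bounded amount of
information and compare words by their finite sequences of colors. Information
about the future alone is not enough for this. For instance, $(\F p)\U q$ may
hold because $p$ occurs cofinally below a limit position carrying $q$. Colors
must therefore also describe how a point is approached from the left.

\begin{definition}[Types and colors]
The \emph{$k$-type} $t_k(w)$ is the set of formulas of depth at most $k$ that
hold in $w$. We set $t_k(\varepsilon)=\eow$, a new symbol, and
$t_k(w,i)=t_k(w[i..])$. The \emph{$k$-color} of a point $i>0$ is defined by
\[
c_0(w,i)=t_0(w,i),\qquad
c_{k+1}(w,i)=\bigl(t_{k+1}(w,i),\ c_k(w,i),\ L_k(w,i)\bigr).
\]
Here $L_k(w,i)$ is the set of $k$-colors occurring cofinally below $i$ if $i$ is
a limit, and is empty if $i$ is a successor.
\end{definition}

For each $k$ there are finitely many types and colors, and each $k$-type other
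than $\eow$ is defined by a formula of depth at most $k$. The colors of the
points after $i$ depend only on $w[i..]$.

\begin{definition}[The preorder]
For a point $i$ of $w$, let $S_k(w,i)$ be the set of all finite, possibly empty,
sequences $c_k(w,j_1)\cdots c_k(w,j_n)$ with $i<j_1<\dots<j_n\leq|w|$. We write
$w\preceq_k w'$ if $t_k(w)=t_k(w')$ and $S_k(w,0)\subseteq S_k(w',0)$.
\end{definition}

Although $k$-types only see formulas of depth $k$, this preorder preserves
formulas of rank $k$, whatever their depth.

\begin{lemma}[Preservation]\label{lem:pres}
If $\psi\in\E_k[\AP]$, $w\models\psi$ and $w\preceq_k w'$, then $w'\models\psi$.
\end{lemma}

To move up in the preorder, we use the fact that a factor which can be inserted
once without changing the type can be inserted $\omega$ times.

\begin{lemma}[Splicing and pumping]\label{lem:pump}
Let $x,y,y'$ be possibly empty words, and let $v$ be a word.
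\begin{enumerate}
\item[(a)] If $t_k(y)=t_k(y')$, then $t_k(xy)=t_k(xy')$.
\item[(b)] If $t_k(vy)=t_k(y)$, then $t_k(v^\omega y)=t_k(y)$.
\end{enumerate}
\end{lemma}

We cut a word into boundedly many pieces, each ending where its initial type
disappears for good. Shortening the pieces gives a word below it, and inserting
$\omega$-powers gives a word above it.

\begin{lemma}[Extremal examples]\label{lem:sandwich}
There is a finite set $D_k$ of finitely presentable words such that every word
$w$ satisfies $u\preceq_k w\preceq_k u'$ for some $u,u'\in D_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi$ have depth at most $k$, and let $\psi\in\E_k[\AP]$ agree with $\phi$ on
$D_k$. Given $w$, take $u,u'$ as in Lemma~\ref{lem:sandwich}. The three words
have the same $k$-type, so $\phi$ has the same value on them. If this value is
true, then $u\models\psi$, and $w\models\psi$ by Lemma~\ref{lem:pres}. If it is
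false, then $u'\not\models\psi$, and $w\not\models\psi$ by the same lemma.
\end{proof}

\section{Results for operator fragments}\label{sec:fragments}

We can now give the transfinite counterpart of the finite-word classification
in~\cite[Theorem 4.2]{CFOS}. Fragments without temporal operators are finite up
to equivalence, and so trivially admit finite characterizations.

\begin{theorem}\label{thm:classification}
Let $|\AP|\geq4$, and let
$O\subseteq\{\U,\F,\FS,\X,\land,\lor,\neg,\top,\bot\}$ contain a temporal
operator. Then $\LTL_O[\AP]$ admits finite characterizations iff $O$ is
contained in one of the sets
\[
\begin{array}{lll}
(1)\ \{\F,\FS,\land,\lor,\top,\bot\},\quad&
(2)\ \{\X,\land,\lor,\top,\bot\},\quad&
(3)\ \{\F,\FS,\X,\land,\top,\bot\},\\[2pt]
(4)\ \{\F,\FS,\neg,\top,\bot\},&
(5)\ \{\X,\neg\}.
\end{array}
\]
In these cases finitely presentable examples suffice. If $O$ does not contain
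$\U$, the statement holds for every nonempty $\AP$.
\end{theorem}

The positive results for (1) and (2) are due to~\cite{CFOS}, and (5) is treated
there over finite words. Those for (3) and (4) are new. The hardest negative case
is that of $\U$ alone, where we exploit that every ordinal lies finitely many
steps above zero or a limit. That case needs some assumption on $\AP$, since
$\{p,\,q,\,p\U q,\,q\U p\}$ is closed under $\U$ up to equivalence.

Theorem~\ref{thm:main} also applies to fragments in which $\F$ and $\G$ are both
nested freely, provided one binary connective is left out.

\begin{proposition}\label{prop:FG}
$\LTL_{\F,\FS,\G,\land,\top,\bot}[\AP]$ and
$\LTL_{\G,\GS,\F,\lor,\top,\bot}[\AP]$ admit finite characterizations, whereas
$\LTL_{\F,\G,\land,\lor}[\{p,q\}]$ does not.
\end{proposition}

\section{Results on the number of examples}\label{sec:size}

For a monotone formula whose syntax tree has $m$ nodes, the construction
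in~\cite[Remark 6.10]{CFOS} gives at most $2^{O(m2^m)}$ negative examples. It
first lists the positive examples and then dualizes the list. By obtaining the
negative examples through pumping instead, we save one exponential and reach the
right order of growth.

\begin{theorem}\label{thm:size}
Let $h=|\AP|$ and $g=\min(h,m)$.
\begin{enumerate}
\item[(a)] Every $\phi\in\M[\AP]$ of size at most $m$ is uniquely characterized
relative to $\M[\AP]$ by fewer than $2^{gm+1}$ examples. The positive ones have
length at most $m$. The negative ones have length at most $\omega\cdot m$ and are
given by expressions with at most $m(2^g+1)$ letters.
\item[(b)] For $h\geq2$ and $m\geq8$, some
$\phi\in\LTL_{\FS,\land,\lor,\top}[\AP]$ of size at most $m$ needs
$2^{\Omega(gm)}$ examples, of whatever lengths, in every unique characterization
relative to $\M[\AP]$.
\end{enumerate}
\end{theorem}

\section{Back to finite words: schematic examples}\label{sec:schematic}

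Following~\cite{CFOS}, a \emph{schematic example} is a regular expression without
union and without nested stars, whose symbols are Boolean formulas over $\AP$.
Its \emph{instances} are the finite words that match it. A formula fits a positive
(resp.\ negative) schematic example if it is true (resp.\ false) in every
instance. In this section, uniqueness is understood up to equivalence over finite
words.

The monotone fragment admits finite characterizations of this
kind~\cite[Theorem 7.2]{CFOS}, and Section~7 of that paper conjectures that full
LTL does not. We extend the former result and prove the conjecture.

\begin{theorem}\label{thm:schematic}
Over finite words, $\E_k[\AP]$ admits finite characterizations by schematic
examples for every $k$, but the class of all LTL formulas over $\AP$ does not.
\end{theorem}

\section{Conclusion}

Every LTL formula can be identified by finitely many transfinite examples once
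the rank of its competitors is bounded, with no bound on their size or depth. For
four or more propositions, we have determined which standard operators may be
left out of the rank, and which fragments over the nine connectives admit finite
characterizations.

Some questions remain. We have not classified the fragments containing $\U$ over
fewer than four propositions, nor all fragments with $\G$ or $\GS$ as primitives.
Our size bounds concern the monotone fragment only, and it would be useful to
know how the number of examples grows with the rank.

\appendix

\section{Proofs for Section~\ref{sec:rank}}

We extend the rank to formulas containing $\WS$ by counting this operator too.
The following equivalences express every standard operator through $\FS$ and
$\WS$. They introduce no negation and increase neither rank nor depth.
\begin{gather*}
\F\phi\equiv\phi\lor\FS\phi,\qquad
\N\phi\equiv\bot\WS\phi,\qquad
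\X\phi\equiv\N\phi\land\FS\top,\\
\GS\phi\equiv\phi\WS\bot,\qquad
\G\phi\equiv\phi\land\GS\phi,\\
\phi\U\psi\equiv\psi\lor(\phi\land(\phi\WS\psi)\land\FS\psi),\qquad
\phi\R\psi\equiv\G\psi\lor(\psi\U(\phi\land\psi)).
\end{gather*}

\subsection{Preservation}

The set $S_k(w,i)$ shrinks as $i$ grows. A $k$-color determines the $k$-type and,
for $k\geq1$, the $(k-1)$-color. Hence an inclusion between sets $S_k$ implies the
corresponding inclusion between sets $S_{k-1}$.

\begin{lemma}[First occurrences]\label{lem:first}
Let $w\preceq_k w'$. For a point $i>0$ of $w$, let $f(i)$ be the least nonzero
point of $w'$ with the same $k$-color.
\begin{enumerate}
\item[(a)] $S_k(w,i)\subseteq S_k(w',f(i))$. Moreover, $i$ is a position iff
$f(i)$ is, and in that case $w[i..]\preceq_k w'[f(i)..]$.
\item[(b)] If $k\geq1$ and $j<f(i)$, then $S_{k-1}(w,l)\subseteq S_{k-1}(w',j)$
for some $l<i$.
\end{enumerate}
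\end{lemma}

\begin{proof}
(a) Let $\gamma=c_k(w,i)$. The point $f(i)$ exists because
$\gamma\in S_k(w',0)$. If $x\in S_k(w,i)$, then $\gamma x\in S_k(w',0)$. Any
occurrence of $\gamma x$ in $w'$ starts at or after $f(i)$, so
$x\in S_k(w',f(i))$. The rest follows because $i$ and $f(i)$ have the same
$k$-type.

(b) The points $i$ and $f(i)$ share their $(k-1)$-color $\gamma'$ and the set
$B=L_{k-1}(w,i)=L_{k-1}(w',f(i))$. Choose $l<i$ such that all $(k-1)$-colors in
$(l,i)$ belong to $B$. If $i$ is a successor, its predecessor will do. If $i$ is
a limit, any sufficiently large $l$ will do, as there are finitely many colors.
Each member of $S_{k-1}(w,l)$ has the form $xyz$ with $x\in B^*$,
$y\in\{\varepsilon,\gamma'\}$ and $z\in S_{k-1}(w,i)$. In $w'$ we find $x$ inside
$(j,f(i))$, since the colors in $B$ are cofinal below $f(i)$. We find $y$ at
$f(i)$, and $z$ after $f(i)$ by (a).
\end{proof}

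\begin{proof}[Proof of Lemma~\ref{lem:pres}]
We may assume that $\psi$ is built from literals and constants with
$\land,\lor,\FS,\WS$. We use induction on $\psi$, for all $k,w,w'$ at once.
Literals and constants are preserved because the types agree. The cases of
$\land$ and $\lor$ are immediate, and that of $\FS$ follows from
Lemma~\ref{lem:first}(a).

Let $\psi=\chi\WS\theta$. Then $k\geq1$, and $\chi,\theta$ have rank at most
$k-1$. Suppose $w'\not\models\psi$. Fix a position $j>0$ of $w'$ such that $\chi$
is false at $j$ and $\theta$ is false throughout $(0,j]$. We show that
$w\not\models\psi$.

Let $s$ be the least point of $w$ with
\[
S_{k-1}(w,s)\subseteq S_{k-1}(w',j).
\]
It exists because $S_{k-1}(w,|w|)=\{\varepsilon\}$. By minimality and
Lemma~\ref{lem:first}(b), we have $f(i)\leq j$ for every $i\in(0,s]$. By
Lemma~\ref{lem:first}(a) and the induction hypothesis, every such $i$ is a
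position at which $\theta$ is false. Put $s'=f(s)$ if $s>0$, and $s'=0$
otherwise. Then $s$ is a position, $s'\leq j$, and $t_k(w,s)=t_k(w',s')$.

\emph{Case 1: $s'=j$.} Then $s>0$, and $\chi$ is false at $s$ by
Lemma~\ref{lem:first}(a) and the induction hypothesis. So $w\not\models\psi$.

\emph{Case 2: $s'<j$.} Take formulas $\tau$ and $\delta$ of depth at most $k-1$
such that $\tau$ defines $t_{k-1}(w',j)$, and $\delta$ says that the current
$(k-1)$-type is one of those occurring in $(s',j]$ in $w'$. The formula
$\neg((\neg\tau)\WS(\neg\delta))$ has depth at most $k$ and holds at $s'$ in
$w'$. It therefore holds at $s$ in $w$. This gives a position $e>s$ such that each
$l\in(s,e]$ has the $(k-1)$-type of some $l'\in(s',j]$, where we can take $l'=j$
for $l=e$. For each such pair,
\[
S_{k-1}(w,l)\subseteq S_{k-1}(w,s)\subseteq S_{k-1}(w',j)\subseteq S_{k-1}(w',l'),
\]
so $w[l..]\preceq_{k-1}w'[l'..]$. By the induction hypothesis, $\theta$ is false
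throughout $(s,e]$ and $\chi$ is false at $e$. As $\theta$ is also false
throughout $(0,s]$, we get $w\not\models\psi$.
\end{proof}

\subsection{Splicing and pumping}

\begin{proof}[Proof of Lemma~\ref{lem:pump}]
If $y$ is empty, then (a) is trivial and the hypothesis of (b) fails. So let $y$
be nonempty, and in case (b) put $y'=v^\omega y$. In both cases we prove, by
induction on formulas $\phi$ of depth at most $k$, that $xy$ and $xy'$ agree on
$\phi$ for all possibly empty $x$. Since $\FS\chi\equiv\neg((\neg\chi)\WS\bot)$,
we may assume that $\WS$ is the only temporal operator. The words $y$ and $y'$
have the same first letter, which settles the atomic case. The Boolean cases are
immediate.

Let $\phi=\chi\WS\theta$, and put $\phi^\circ=\theta\lor(\chi\land\phi)$, which
also has depth at most $k$. Call a position \emph{decisive} if $\theta$ is true or
$\chi$ is false there. A word satisfies $\phi^\circ$ iff it has no decisive
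position or its first decisive position satisfies $\theta$. The formula $\phi$
says the same about the nonzero positions.

First, $y$ and $y'$ agree on $\phi^\circ$. In case (a) this is part of the
hypothesis. In case (b), apply the induction hypothesis with $x$ ranging over the
nonempty suffixes of $v$. It shows that $\chi$ and $\theta$ take the same values
along each copy of $v$ in $v^\omega y$ as along the prefix $v$ of $vy$. Hence
$v^\omega y$ agrees on $\phi^\circ$ with $vy$, and so with $y$.

Now let $x$ be nonempty. The value of $\phi$ in $xy$ is determined by the values
of $\chi$ and $\theta$ along $x$ together with the value of $\phi^\circ$ in $y$.
These data are the same for $xy'$, so the two words agree on $\phi$. Finally, let
$x$ be empty. Case (a) holds by hypothesis. In case (b), the word $y'=vy'$ agrees
on $\phi$ with $vy$ by what was just shown, and $vy$ agrees with $y$ by
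hypothesis.
\end{proof}

\subsection{Construction of extremal examples}

Fix $k$; types and colors now mean $k$-types and $k$-colors. A \emph{segment} is
a pair $(v,\tau)$, where $v$ is a word and $\tau$ is the type of a possibly empty
word $y$. Its \emph{source} is $t_k(vy)$ and its \emph{target} is $\tau$. Its
\emph{color sequence} lists the colors of the points $0<i\leq|v|$ of $vy$. The
last of these is the \emph{final} color, and the others are \emph{inner} colors.
None of this depends on the choice of $y$. Indeed, the types at the points
$i\leq|v|$ do not, by Lemma~\ref{lem:pump}(a), and they determine the colors at
these points. We identify a word $w$ with the segment $(w,\eow)$, and leave
targets implicit when they are clear.

If the target of one segment is the source of another, they can be concatenated,
and their color sequences are concatenated as well. A \emph{loop at $\tau$} is a
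segment with source and target $\tau$. If $z$ is such a loop, then so is
$z^\omega$, by Lemma~\ref{lem:pump}(b). As $z^\omega=z^nz^\omega$ for all $n$, the
inner colors of $z^\omega$ form $\omega$ copies of the color sequence of $z$.

The \emph{profile} of a segment consists of its source, its target, its set of
inner colors and its final color. There are finitely many profiles. The next
lemma is an instance of a classical Ramsey argument; cf.~\cite{BS,Ros}.

\begin{lemma}\label{lem:profile}
Every segment has the same profile as a finitely presentable one.
\end{lemma}

\begin{proof}
Write $v\sim_n v'$ if $v$ and $v'$, viewed as labeled linear orders, satisfy the
same first-order sentences of quantifier rank at most $n$. This relation has
finitely many classes and, by the Ehrenfeucht--Fra\"iss\'e game, is preserved by
finite and infinite concatenation~\cite{Ros}.

Every word $v$ is $\sim_n$-equivalent to a finitely presentable word, by induction
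on $|v|$. For successor length, split off the last letter. For limit length, write
$v=v_0v_1v_2\cdots$ with nonempty factors, all of which are shorter than $v$. By
Ramsey's theorem we can choose the factors so that $v_1\sim_n v_2\sim_n\cdots$.
Then $v\sim_n v_0v_1^\omega$, and the induction hypothesis applies to $v_0$ and
$v_1$.

Given a segment $(v,\tau)$, fix $y$ of type $\tau$. Form $y^\dagger$ by appending
an end marker to $y$ and flagging the first position of the result. Types and
colors are first-order definable. So for some $n$ depending only on $k$ and $\AP$,
the $\sim_n$-class of $vy^\dagger$ determines the profile of $(v,\tau)$. Any
finitely presentable $v'\sim_n v$ now has the required profile.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
For each profile $\pi$ of a segment, fix a finitely presentable segment $v_\pi$
with this profile. For each type $\tau$, let $z_\tau$ be the concatenation, in
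some order, of all the $v_\pi$ that are loops at $\tau$. If there are none,
$z_\tau$ and $z_\tau^\omega$ are empty. Every color occurring in any loop at
$\tau$ occurs in $z_\tau$. Let $D_k$ consist of all words
\begin{equation}\label{eq:extremal}
u=v_{\pi_1}\cdots v_{\pi_n}
\qquad\text{and}\qquad
u'=z_{\tau_1}^\omega v_{\pi_1}\cdots z_{\tau_n}^\omega v_{\pi_n},
\end{equation}
where $n\geq1$, the types $\tau_1,\dots,\tau_n$ are distinct, $\tau_{n+1}=\eow$,
and $\pi_m$ has source $\tau_m$ and target $\tau_{m+1}$. This is a finite set of
finitely presentable words. Both words in~\eqref{eq:extremal} have type $\tau_1$.

Let $w$ be any word and put $i_0=0$. As long as $i_{m-1}<|w|$, let
$\tau_m=t_k(w,i_{m-1})$, and let $i_m$ be the least point greater than all
positions of type $\tau_m$. The types $\tau_m$ are distinct, so the process ends
with $i_n=|w|$ for some $n$.

For each $m$, choose a position $j_m\in[i_{m-1},i_m)$ of type $\tau_m$ such that
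all colors in $(j_m,i_m)$ belong to $L_k(w,i_m)$. If $i_m$ is a successor, take
its predecessor. If $i_m$ is a limit, the positions of type $\tau_m$ are cofinal
below it, and any sufficiently large one works. Let $\pi_m$ be the profile of the
segment of $w$ from $j_m$ to $i_m$, and define $u,u'$ by~\eqref{eq:extremal}. Both
have the type of $w$.

\emph{Proof that $u\preceq_k w$.} The inner colors of $v_{\pi_m}$ lie in
$L_k(w,i_m)$, and its final color is $c_k(w,i_m)$. So every finite subsequence of
its color sequence occurs in $w$ within $(i_{m-1},i_m]$. Concatenating over $m$
gives $S_k(u,0)\subseteq S_k(w,0)$.

\emph{Proof that $w\preceq_k u'$.} For each $l\in(i_{m-1},i_m)$ there is a
position $l'\geq l$ of type $\tau_m$. The segment of $w$ from $i_{m-1}$ to $l'$ is
a loop at $\tau_m$, so the color of $l$ occurs in $z_{\tau_m}$. The color of $i_m$
is the final color of $v_{\pi_m}$. Hence every finite subsequence of the colors in
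$(i_{m-1},i_m]$ occurs in the color sequence of $z_{\tau_m}^\omega v_{\pi_m}$.
Concatenating over $m$ gives $S_k(w,0)\subseteq S_k(u',0)$.
\end{proof}

\section{Proofs for Section~\ref{sec:fragments} and Theorem~\ref{thm:optimal}}
\label{app:fragments}

\subsection{Positive results}

\begin{lemma}\label{lem:positive}
For every $\AP$, the five fragments in Theorem~\ref{thm:classification} admit
finite characterizations by finitely presentable words.
\end{lemma}

\begin{proof}
Fragment (1) is contained in $\E_0[\AP]$, and (2) is Theorem~\ref{thm:known}(a).
For a formula $\phi$ in one of the others, we give finitely many finitely
presentable words which, labeled according to $\phi$, bound the rank of the
fitting formulas up to equivalence. Corollary~\ref{cor:criterion} then applies.

\emph{Fragment (3).} A formula containing $\bot$ is unsatisfiable, and all others
hold in $\AP^\omega$. So this word alone characterizes $\phi$ if $\phi$ contains
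$\bot$. For a formula $\psi$ without $\bot$, let $d(\psi)$ be the largest number of
operators $\X,\FS$ on a branch. By induction, $\AP^n\models\psi$ iff $n>d(\psi)$.
Thus the positive example $\AP^{d(\phi)+1}$ forces rank at most $d(\phi)$.

\emph{Fragment (4).} Let $\mathsf{lim}=\G\FS\top$, which says that there is no
last position. Let $\mathcal S$ be the set of Boolean combinations of
$\mathsf{lim}$ and the formulas $\F\G\ell$, for literals $\ell$. It is finite up to
equivalence. A member of $\mathcal S$ has the same value at all positions of a
word. If the word has a last letter, that letter determines the value.

We claim that every formula of the fragment is equivalent to a literal or to a
possibly negated formula $\X^n\F\beta$, where $\beta$ is a literal or belongs to
$\mathcal S$. We call $n$ the \emph{exponent}; literals have exponent $0$. The
claim is clear for constants and is preserved by negation. Furthermore,
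\[
\F\X^n\F\beta\equiv\X^n\F\beta,\qquad
\F\neg\F\beta\equiv\F\G\neg\beta,\qquad
\F\neg\X^{n+1}\F\beta\equiv\neg\mathsf{lim}\lor\F\G\neg\beta.
\]
The last two are equivalent to members $\beta'$ of $\mathcal S$, and
$\beta'\equiv\F\beta'$. So applying $\F$ to a normal form always gives an
unnegated formula $\X^n\F\beta$. The same then holds for $\FS=\X\F$, which proves
the claim.

Let $\phi$ have exponent $n$. For each letter $\sigma$, take the words
$\sigma^{n+1}$ and $\sigma^\omega\sigma$. Each $\beta$ has a single value at all
positions of these two words, so $\phi$ does not distinguish them. Suppose a
fitting formula is equivalent to $\X^m\F\beta$ or its negation, with $m>n$. Then
$\beta$ is false in every one-letter word $\sigma$, since otherwise $\X^m\F\beta$
would be false in $\sigma^{n+1}$ and true in $\sigma^\omega\sigma$. Hence
$\beta\in\mathcal S$ and $\beta$ implies $\mathsf{lim}$, so
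$\X^m\F\beta\equiv\F\beta$. Every fitting formula thus has a normal form of
exponent at most $n$, and there are finitely many of these up to equivalence.

\emph{Fragment (5).} Let $\phi$ contain $n$ occurrences of $\X$. A formula of the
fragment distinguishes $\emptyset^{n+1}$ from $\emptyset^n\AP$ iff it contains
exactly $n$ occurrences of $\X$. So these two words force rank $n$ in NNF.
\end{proof}

\subsection{Negative results}

\begin{lemma}\label{lem:negative}
$\LTL_O[\{p\}]$ does not admit finite characterizations if $O$ is one of
\[
\{\X,\neg,\bot\},\ \{\X,\neg,\top\},\ \{\X,\F,\lor\},\ \{\X,\FS,\lor\},\
\{\X,\F,\neg\},\ \{\X,\FS,\neg\}.
\]
\end{lemma}

\begin{proof}
The formula $\X^n\N\bot$ holds exactly in the words of length $n+1$. These
formulas approach $\bot$, which handles the first two sets.

The formula $\bigvee_{i<n}\X^ip\lor\X^{n+1}\F p$ differs from $\F p$ exactly on
the words in which $n$ is the only position carrying $p$. These formulas approach
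$\F p$. This handles the next two sets, as $\F$ is definable from $\FS$ and $\lor$.

For the last two sets, note that a given ordinal $e$ has the form $i+n$ for only
finitely many $n<\omega$.

Let $\eta=\F\G\X p$ and $\psi_n=\F\X^n\N\eta$. In a word without a last position,
$\eta$ has the same value everywhere, so $\psi_n$ agrees with $\eta$. In a word
with last position $e$, the formula $\eta$ is false everywhere, and $\psi_n$ holds
iff $e=i+n$ for some $i$. Words of length $n+1$ separate the two, so $(\psi_n)$
approaches $\eta$.

Let $\zeta=\GS\FS p$ and $\psi_n=\N\FS\X^n\zeta$. For the same reason, they agree
on words without a last position. In a word with last position $e$, the formula
$\zeta$ holds only at $e$. If $e=0$, both formulas hold. If $e>0$, then $\zeta$ is
false, and $\psi_n$ can hold only if $e=i+n$ for some $i$. Words of length $n+3$
separate the two, so $(\psi_n)$ approaches $\zeta$.
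\end{proof}

\begin{lemma}\label{lem:until}
$\LTL_{\U}[\{a,b,c,r\}]$ does not admit finite characterizations.
\end{lemma}

\begin{proof}
We first observe that
\[
(\alpha\lor\beta)\U\chi\equiv(\alpha\U\beta)\U(\alpha\U\chi).
\]
The right side implies the left because $\alpha\U\beta$ implies
$\alpha\lor\beta$. Conversely, let $\chi$ hold at $j$ and $\alpha\lor\beta$
throughout $[0,j)$. Let $i\leq j$ be least such that $\alpha$ holds throughout
$[i,j)$. Then $\alpha\U\chi$ holds at $i$. For $l<i$, the first failure of
$\alpha$ in $[l,j)$ witnesses $\alpha\U\beta$ at $l$. By repeated use of this
equivalence, $\LTL_{\U}$ can express disjunctions of propositions as left
arguments of $\U$.

Define
\begin{align*}
\theta_0&=a\lor b\lor c,&
\theta_{n+1}&=((\theta_n\U b)\U a)\U c,\\
\rho_0&=r,&
\rho_{n+1}&=(a\lor b)\U\bigl((b\lor c)\U((c\lor a)\U\rho_n)\bigr).
\end{align*}
The formulas $\phi=\theta_0\U r$ and $\psi_n=\theta_{2n+1}\U\rho_n$ are expressible
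in $\LTL_{\U}$. We show that $(\psi_n)$ approaches $\phi$. Each $\theta_m$ implies
$\theta_0$ and each $\rho_n$ implies $\phi$, so each $\psi_n$ implies $\phi$. Call
an interval \emph{simple} if one of $a\lor b$, $b\lor c$, $c\lor a$ holds
throughout it.

\emph{Every model of $\phi$ satisfies almost all $\psi_n$.} Let $r$ hold at $j$ and
$\theta_0$ throughout $[0,j)$. Call $\lambda\leq j$ \emph{rich} if, for every
$i<\lambda$, each of $a,b,c$ holds somewhere in $[i,\lambda)$. Zero is rich, and a
supremum of rich ordinals is rich, so there is a largest rich $\lambda$. If $\chi$
holds throughout $[0,\lambda)$, then so do $\chi\U a$, $\chi\U b$ and $\chi\U c$.
Hence every $\theta_m$ holds throughout $[0,\lambda)$.

Put $i_0=\lambda$, and let $i_{s+1}$ be the largest $i\leq j$ such that $[i_s,i)$
is simple. Suppose that $i_s<j$ for all $s<\omega$. Then the sequence increases
strictly, and each of the three disjunctions fails somewhere in each
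$[i_s,i_{s+1}]$. As $\theta_0$ holds there, each of $a,b,c$ occurs in each of these
intervals. So $\sup_s i_s$ is rich and exceeds $\lambda$, a contradiction.
Therefore $i_s=j$ for some $s$. For all $n\geq s$, the formula $\rho_n$ holds at
$\lambda$, and so $\psi_n$ holds at $0$.

\emph{No $\psi_n$ is equivalent to $\phi$.} Let $m=2n+1$ and
$w=(\{a\}\{b\}\{c\})^m\{r\}$. Clearly $w\models\phi$. Suppose that $\theta_s$ is
false at $3l$, where $1\leq l\leq m$. As $b$ is false at $3l-1$ and $3l$, the
formula $\theta_s\U b$ is false at $3l-1$. As $a$ is false at $3l-2$ and $3l-1$,
the formula $(\theta_s\U b)\U a$ is false at $3l-2$. As $c$ is false at $3l-3$ and
$3l-2$, the formula $\theta_{s+1}$ is false at $3l-3$. Since $\theta_0$ is false at
$3m$, it follows that $\theta_m$ is false at $0$.

If $\rho_n$ held at $0$, then $[0,3m)$ would be a union of $3n$ simple intervals.
This is impossible, because simple intervals of $w$ have length at most $2$ and
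$3m>6n$. Both arguments of $\psi_n$ are thus false at $0$, and
$w\not\models\psi_n$.
\end{proof}

\subsection{Completing the classifications}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
One direction is Lemma~\ref{lem:positive}. For the other, suppose that
$\LTL_O[\AP]$ admits finite characterizations. By Lemma~\ref{lem:until}, $O$ does
not contain $\U$. This is the only use of $|\AP|\geq4$.

Suppose $\neg\in O$. By Theorem~\ref{thm:known}(b), $O$ contains neither $\land$
nor $\lor$. If $\X\notin O$, then $O$ is contained in (4). If $\X\in O$, then
Lemma~\ref{lem:negative} excludes $\top,\bot,\F,\FS$, so $O$ is contained in (5).

Suppose $\neg\notin O$. If $\X$ is absent, $O$ is contained in (1). If $\lor$ is
absent, $O$ is contained in (3). If both are present, Lemma~\ref{lem:negative}
excludes $\F$ and $\FS$, so $O$ is contained in (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:FG}]
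Let $\chi$ be built from literals and constants with $\F,\FS,\G,\land$. We show by
induction that $\G\chi$ and $\G\F\chi$ are equivalent to formulas of rank at most
$1$. Write $\chi$ as $\pi\land\bigwedge_i O_i\chi_i$, with $\pi$ propositional and
$O_i\in\{\F,\FS,\G\}$. The value of $O_i\chi_i$ changes at most once along a word.
Hence
\[
\G\chi\equiv\G\pi\land\bigwedge_i\G O_i\chi_i,\qquad
\G\F\chi\equiv\G\F\pi\land\bigwedge_i\F\G O_i\chi_i.
\]
Here $\G O_i\chi_i$ is equivalent to $\G\F\chi_i$, to $\G\F\chi_i\land\G\FS\top$ or
to $\G\chi_i$, which completes the induction. Rewriting the outermost
$\G$-subformulas shows that $\chi$ itself has an equivalent in $\E_1[\AP]$. This
covers the formulas of the first fragment and the negations of those of the
second, so Theorem~\ref{thm:main} gives both positive statements.

For the negative statement, let $x_1,x_2,\dots$ be the sequence $p,q,p,q,\dots$.
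For $n\geq1$ put
\[
\alpha_n=x_1\land\F(x_2\land\cdots\land\F x_n),\qquad
\beta_n=x_2\lor\G(x_3\lor\cdots\lor\G x_{n+1}),
\]
with the operators nested to the right. Let $\phi=\F(p\land q)$ and
$\psi_n=\phi\lor(\alpha_n\land\beta_{n+1})$. In a word falsifying $\phi$, the
proposition $x_i$ implies $\neg x_{i+1}$ everywhere, so $\alpha_{n+1}$ implies
$\neg\beta_{n+1}$. A word separating $\psi_n$ from $\phi$ therefore satisfies
$\alpha_n\land\neg\alpha_{n+1}$, which happens for at most one $n$. The word
$\{x_1\}\cdots\{x_n\}$ does separate them, since falsifying $\beta_{n+1}$ in it
would take $n+1$ distinct positions. So $(\psi_n)$ approaches $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Negating all formulas and returning to NNF replaces $T$ by the set of dual
operators. The positive statement thus follows from Theorem~\ref{thm:main}. Now let
$k\geq1$. If $\X\in T$, the class contains $\bot$ and the formulas $\X^n\N\bot$
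approaching it. If $T$ contains $\U$, Lemma~\ref{lem:until} applies. The cases of
$\N$ and $\R$ are dual. In the remaining case, $T$ meets both $\{\F,\FS\}$ and
$\{\G,\GS\}$. Then the class expresses all of $\LTL_{\F,\G,\land,\lor}$, and
Proposition~\ref{prop:FG} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(a) First assume $h\leq m$, so that $g=h$. For a finite, possibly empty word $y$,
let $s(y)$ be the set of formulas $\chi$ such that $\F\chi$ or $\FS\chi$ is a
subformula of $\phi$ and $\chi$ holds somewhere in $y$. The values of the
subformulas of $\phi$ in $\sigma y$ depend only on the letter $\sigma$ and on
$s(y)$. Hence so does $s(\sigma y)$. Moreover, $s(\sigma y)\supseteq s(y)$ and
$|s(y)|<m$.

For $u=\sigma_0\cdots\sigma_l$ and $0\leq i\leq l$, let $B_i$ be the set of letters
$\sigma$ with
$s(\sigma\sigma_{i+1}\cdots\sigma_l)=s(\sigma_{i+1}\cdots\sigma_l)$. Let $b_i$ be a
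possibly empty word listing $B_i$, and put
\[
K_u=\sigma_0B_0^*\sigma_1B_1^*\cdots\sigma_lB_l^*,\qquad
u^\sharp=\sigma_0b_0^\omega\sigma_1b_1^\omega\cdots\sigma_lb_l^\omega.
\]
Reading from right to left, we see that every $w\in K_u$ agrees with $u$ on $\phi$.
Also $u\lehom w\lehom u^\sharp$. Every finite word below $u^\sharp$ is below a
member of $K_u$. So Theorem~\ref{thm:known}(c) shows that $u^\sharp\not\models\phi$
whenever $u\not\models\phi$.

For each $u$ with $|u|\leq m$, include the example $(u,+)$ if $u\models\phi$, and
$(u^\sharp,-)$ otherwise. The formula $\phi$ fits this sample, which has at most
$\sum_{l=1}^m2^{gl}<2^{gm+1}$ examples, of the stated lengths and sizes.

Every finite word $w$ lies in some $K_u$ with $|u|\leq m$. To obtain $u$, keep the
first letter of $w$ and the fewer than $m$ other letters at which $s$ grows when
$w$ is read from the right. If $\psi\in\M[\AP]$ fits the sample, then
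$u\lehom w\lehom u^\sharp$ and Theorem~\ref{thm:known}(c) show that $\psi$ agrees
with $\phi$ on $w$. By the same theorem, agreement on all finite words implies
$\psi\equiv\phi$.

If $h>m$, carry out the construction over a set $A\subseteq\AP$ of $m$
propositions containing those of $\phi$, and add $\AP\setminus A$ to every letter
of every $u^\sharp$. Then $u\lehom w\lehom u^\sharp$ whenever the restriction of
$w$ to $A$ lies in $K_u$, and the argument is unchanged.

(b) Let $d=\min(\lfloor h/2\rfloor,\lfloor m/8\rfloor)$ and
$n=\lfloor m/2\rfloor-3$. Choose distinct propositions $p_1,q_1,\dots,p_d,q_d$ and
put
\[
\phi=\FS^{n+1}\top\ \lor\ \FS\bigvee_{i=1}^d(p_i\land q_i).
\]
Its size is $n+4d+3\leq m$. Consider the $2^{dn}$ words
$v=\AP\,\sigma_1\cdots\sigma_n$ in which each $\sigma_j$ arises from $\AP$ by
removing exactly one member of each pair $\{p_i,q_i\}$. Each such $v$ falsifies
$\phi$. Any $w\neq v$ with $v\lehom w$ satisfies $\phi$, because it is longer or
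contains a full pair at a nonzero position.

The set $\{w\mid v\lehom w\}$ is defined by the monotone formula
\[
\delta_v=\textstyle\bigwedge\AP\land\FS\bigl(\bigwedge\sigma_1\land
\FS(\cdots\land\FS\bigwedge\sigma_n)\bigr).
\]
So $\phi\lor\delta_v$ differs from $\phi$ on the word $v$ alone, and every unique
characterization of $\phi$ must contain $v$. Finally, $dn=\Omega(gm)$.
\end{proof}

\section{Proofs for Section~\ref{sec:schematic}}

\begin{proof}[Proof of Theorem~\ref{thm:schematic}]
Let $\phi\in\E_k[\AP]$. By increasing $k$, we may assume that $\phi$ has depth at
most $k$. Repeat the proof of Lemma~\ref{lem:sandwich} using only the profiles of
segments $(v,\tau)$ with $v$ finite, and choose finite representatives $v_\pi$. In
place of each pair of words in~\eqref{eq:extremal}, take the schematic example
\[
z_{\tau_1}^*v_{\pi_1}\cdots z_{\tau_n}^*v_{\pi_n},
\]
with each letter written as a Boolean formula describing it. All its instances
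have $k$-type $\tau_1$, so it can be labeled according to $\phi$. For a finite word
$w$, all segments used in that proof are finite, and the proof gives
$u\preceq_k w\preceq_k u'$ for two instances $u,u'$ of one such example: repeat
every starred factor zero times for $u$, and $|w|$ times for $u'$. By
Lemma~\ref{lem:pres}, every fitting formula of rank at most $k$ agrees with $\phi$
on $w$.

For the negative statement, let $\phi=\G\neg(p\land\X p)$, and suppose that $\phi$
fits a finite set of labeled schematic examples. We count words of length $n$ over
the two letters $\emptyset$ and $\{p\}$. The numbers of those satisfying $\phi$ are
$2,3,5,8,\dots$, following the Fibonacci recurrence, so there are at least
$(3/2)^n$ of them.

A positive example with $s$ stars unfolds into at most $(n+1)^s$ sequences of $n$
Boolean formulas. If such a sequence has an instance, then no two adjacent formulas
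in it both admit the letter $\{p\}$, since otherwise some instance would falsify
$\phi$. So the sequence has at most $2^{\lceil n/2\rceil}$ instances over our two
letters. As $\sqrt2<3/2$, for large $n$ some finite word $w\models\phi$ is an
instance of no positive example.

Let $\chi_w$ be an LTL formula whose only model is $w$, obtained by specifying its
letters and its length with $\X$ and Boolean connectives. Then
$\phi\land\neg\chi_w$ fits all the examples and differs from $\phi$ on $w$.
\end{proof}

\end{document}
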